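\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathrm{E}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\U{\mathcal{U}}

\begin{document}

\begin{center}
{\Large\bf Optimal subsample sizes for the linear marginal model when the working correlation is not fixed in advance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf ABSTRACT}

Optimal subsampling approximates a full-data GEE estimator from $r$ subjects at the rate $r^{-1/2}$. We determine how far this rate can be improved in the linear marginal model when one subsample must serve all working correlation matrices of a given structure. The subjects and their nonnegative weights may depend on all the data. With $n\ge2$ visits and $p$ covariates, the number of subjects needed in the worst case for a small relative squared error $\varepsilon$ is, up to absolute constants,
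\[
np\min\bigl\{1/\varepsilon,\ \sqrt{(n+p)/\varepsilon},\ np\bigr\}
\]
for unstructured matrices. Thus the best rate is first $r^{-1/2}$, then $r^{-1}$, and finally the error is zero. For exchangeable or AR(1) matrices with condition number at most $e^L\ge2$, the number is $p\min\{p,L\log(1+1/(L\varepsilon))\}$. For $m$ subjects with independent Gaussian visits, fixed $p$, large $m/r$ and $n\log m\le r\le cn^2/\log^2m$, no rule beats simple random sampling by more than a constant factor over the unstructured matrices with condition number at most $2$.

\section{Introduction}

Subsampling is a standard way of fitting a model to a data set that is too large to analyze repeatedly. Wang et al.\ \cite{wzm} derived variance-minimizing sampling probabilities for logistic regression, and Ai et al.\ \cite{ai} treated generalized linear models. For longitudinal data, Wang et al.\ \cite{wwr} considered a normal linear model. Han and Fu \cite{hf} studied the generalized estimating equations (GEE) of Liang and Zeger \cite{lz}. They draw $r$ subjects with $n$ visits each, obtain the rate $r^{-1/2}$, and state asymptotic normality when $n^2/r\to0$. Later papers allow a growing number of covariates \cite{grow} and quantile regression \cite{lzy}.

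The probabilities of \cite{hf} are tailored to one working correlation matrix $R$. If $R$ is settled, the rate $r^{-1/2}$ is no barrier, because $2p$ suitably weighted subjects reproduce the full-data estimator of $p$ coefficients exactly (Section 2). In practice, however, $R$ is estimated and updated, and several structures are compared, as four are in \cite{hf}. A subsample that replaces the data should remain accurate throughout this process. We ask how large it must be.

The closest results concern coresets. The sparsification theorem of Batson et al.\ \cite{bss} was applied to least squares by Boutsidis et al.\ \cite{bdm}. Applied to the whole record of each subject, it gives the upper bound $O(np/\varepsilon)$ for our problem, where $\varepsilon$ is the relative squared error. Carath\'eodory's theorem gives $O(n^2p^2)$. Chen and Price \cite{cp} showed that order $p/\varepsilon$ observations are necessary and sufficient for a single regression when only the sampled responses are seen. That lower bound does not apply when, as in \cite{hf}, all responses are available. Huang et al.\ \cite{hsv} constructed coresets of subject--time pairs for generalized least squares, valid over a range of autoregressive parameters, with size polynomial in $p$ and in the inverse accuracy. We know of no earlier matching bounds for the estimator under unrestricted selection.

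In this paper we find the worst-case subsample size for the linear marginal model, up to absolute constants, for the correlation structures used in \cite{hf}. For unstructured matrices and small $\varepsilon$, we prove a third upper bound $O(np\sqrt{(n+p)/\varepsilon})$, and show that the least of the three bounds is sharp. For exchangeable and AR(1) matrices, the error starts to fall exponentially once $r$ exceeds $p$ times the logarithm of the largest condition number. For fixed $p$, we also show that the unstructured lower bound holds for typical Gaussian data, over a range of $r$ that is shorter by logarithmic factors.

Section 2 gives the model and the criterion. Section 3 states the optimal subsample sizes, Section 4 treats Gaussian data, and Section 5 concludes. All proofs are in the supplemental material that follows.

\section{The marginal model}

Subject $i=1,\dots,m$ has a response $Y_i\in\R^n$ and a covariate matrix $X_i\in\R^{n\times p}$, and $\sum_iX_i^TX_i$ is nonsingular. We use the identity link and a constant variance function, so the residual is $S_i(\beta)=Y_i-X_i\beta$. For a positive definite correlation matrix $R$ and weights $w\in[0,\infty)^m$, the weighted GEE is
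\begin{equation}\label{gee}
\sum_{i=1}^mw_iX_i^TR^{-1}S_i(\beta)=0 .
\end{equation}
Its root $\tilde\beta=\tilde\beta_w(R)$ minimizes $Q_w(\beta,R)=\sum_iw_iS_i(\beta)^TR^{-1}S_i(\beta)$. For $w=\one$ we write $\hat\beta=\hat\beta(R)$ and $Q$. The \emph{size} of $w$ is its number of nonzero entries. The estimator of \cite{hf} has size at most $r$, with $w_i$ equal to the number of draws of subject $i$ divided by $r\pi_i$, where $\pi_i$ is the sampling probability.

We measure the error by
\[
\ell(w,R)=\frac{(\tilde\beta-\hat\beta)^T\bigl(\sum_iX_i^TR^{-1}X_i\bigr)(\tilde\beta-\hat\beta)}{Q(\hat\beta,R)}
=\frac{Q(\tilde\beta,R)-Q(\hat\beta,R)}{Q(\hat\beta,R)} ,
\]
with $0/0=0$, and $\ell=\infty$ if the root of (\ref{gee}) is not unique. This loss is invariant under linear changes of the covariates. The rate $r^{-1/2}$ corresponds to a loss proportional to $1/r$.

For a family $\mathcal R$ of correlation matrices, let $r(\mathcal R,p,\varepsilon)$ be the least $r$ such that every data set, with any $m$, admits weights of size at most $r$ with
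\[
\sup_{R\in\mathcal R}\ell(w,R)\le\varepsilon .
\]
A lower bound on this quantity applies to every sampling scheme, whether or not its draws are independent.

For $2\le\kappa\le\infty$, let $\U_\kappa$ be the set of all positive definite $n\times n$ correlation matrices with condition number at most $\kappa$. Let $\mathcal E_\kappa$ and $\mathcal A_\kappa$ be its exchangeable and AR(1) members. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

For a single matrix, such as working independence, $p\le r(\{R\},p,\varepsilon)\le2p$. For the upper bound, keep at most $p$ subjects that identify $\beta$. By Carath\'eodory's theorem, the sum of the remaining scores at $\hat\beta$ is a nonnegative combination of at most $p$ of them. For the lower bound, take $p$ subjects that each carry one covariate.

\section{The optimal subsample size}

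We first treat unstructured matrices, and then the two one-parameter structures.

\subsection{Unstructured working correlation}

\begin{theorem}\label{th1}
There is an absolute constant $\varepsilon_0>0$ such that, for all $n\ge2$, $p\ge1$ and $0<\varepsilon\le\varepsilon_0$,
\[
r(\U_\infty,p,\varepsilon)\asymp np\min\left\{\frac1\varepsilon,\ \sqrt{\frac{n+p}{\varepsilon}},\ np\right\}.
\]
If $p\le n$, the same holds for $\U_\kappa$, for every $\kappa\ge2$.
\end{theorem}

Equivalently, for $Cnp\le r\le cn^2p^2$, the best worst-case loss with $r$ subjects has order
\[
\frac{np}{r}\quad\text{if }r\le np(n+p),\qquad\qquad
\frac{(n+p)n^2p^2}{r^2}\quad\text{if }r\ge np(n+p).
\]
It is zero for $r\ge Cn^2p^2$. The second regime is present when both $n$ and $p$ are large. The upper bound comes from approximating the whole criterion.

\begin{theorem}\label{th2}
For every data set and $0<\delta\le1/2$, there are weights of size at most
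\[
Cnp\min\{\delta^{-2},\ \delta^{-1}\sqrt{n+p},\ np\}
\]
such that $|Q_w(\beta,R)-Q(\beta,R)|\le\delta\,Q(\beta,R)$ for all $\beta$ and all positive definite $R$. For $n\ge2$ and $4\delta^2\le\varepsilon_0$, this size is optimal in the worst case, up to an absolute constant.
\end{theorem}

\noindent\textbf{Remark 1}. For fixed $p$, the best loss has order $n/r$ from $r$ of order $n$ up to $r$ of order $n^2$, and then it vanishes. So under our criterion the exponent in $r^{-1/2}$ cannot be improved below the scale $n^2$. In the range $n^2/r\to0$ of \cite{hf}, the error can be removed altogether. Matrices in $\U_2$ satisfy their condition (ix), which bounds the entries of $R^{-1}$. Our lower bound does not contradict their theorems, which concern one matrix at a time.

\medskip
\noindent\textbf{Remark 2}. Theorem \ref{th2} improves on spectral sparsification because the criterion tests the record $(X_i,Y_i)$ only against matrices of rank one. These form a set of dimension $n+p$ in a space of dimension $n(p+1)$. A dependence $\delta^{-1}$ was known for sketches of graph Laplacians that preserve one vector at a time \cite{chu}.

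\subsection{Exchangeable and AR(1) working correlation}

\begin{theorem}\label{th3}
For all $n\ge2$, $p\ge1$, $0<\varepsilon\le1$ and $2\le\kappa\le\infty$, with $L=\log\kappa$,
\[
r(\mathcal E_\kappa,p,\varepsilon)\asymp r(\mathcal A_\kappa,p,\varepsilon)\asymp
p\min\left\{p,\ L\log\Bigl(1+\frac1{L\varepsilon}\Bigr)\right\}.
\]
When $\kappa=\infty$, the second term of the minimum is read as $1/\varepsilon$.
\end{theorem}

For $Cp\le r\le cp^2$, the best worst-case loss therefore lies between $c(p/r)e^{-Cr/(pL)}$ and $C(p/r)e^{-cr/(pL)}$. The rate $r^{-1/2}$ is optimal until $r$ reaches order $p\min(p,L)$. The number of visits enters only through $\kappa$.

\medskip
\noindent\textbf{Remark 3}. The lower bound in Theorem \ref{th3} is proved for the average loss over a fixed list of matrices. It therefore also holds for random schemes that need only satisfy $\E\,\ell(w,R)\le\varepsilon$ for each $R$ separately, provided that $w$ is drawn without knowing $R$.

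\section{Gaussian data}

The lower bounds above use constructed data. We now consider a correctly specified model with independent normal errors, as in the first simulation design of \cite{hf}. Let all rows of all $X_i$ be independent $\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular. Let the vectors $Y_i-X_i\beta_0$ be independent $\mathcal N(0,I_n)$, independent of the covariates.

\begin{theorem}\label{th4}
There are absolute constants $c,C>0$ with the following property. Suppose that $p\le n$, $m\ge Cpr$ and $n\log m\le r\le cn^2/\log^2m$. With probability at least $1-Ce^{-cn}$, every $w$ of size at most $r$ has
\[
\sup_{R\in\U_2}\ell(w,R)\ge cn/r ,
\]
and a simple random sample of $r$ subjects with equal weights has $\sup_{R\in\U_2}\ell(w,R)\le Cpn/r$.
\end{theorem}

For fixed $p$ and in this range, inspecting all the data and choosing the subjects and weights freely gains at most a constant factor over uniform sampling.

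\section{Conclusions}

For the linear marginal model, we have determined up to constants how many weighted subjects are needed to preserve the GEE estimator over a correlation structure. The rate $r^{-1/2}$ can be improved beyond order $p\min(p,\log\kappa)$ subjects for the one-parameter structures. For unrestricted unstructured matrices, it can be improved only beyond order $np(n+p)$.

The weights in our upper bounds are built from the full data. They show what a subsample can retain, and we do not claim that they save time on a single fit. We have not determined the size for $\U_\kappa$ with finite $\kappa$ and $p>n$, and we have not treated nonlinear links.

\appendix
\section*{Supplemental material}

\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. Also $\langle A,B\rangle=\tr(A^TB)$, $\sigma_j$ is the $j$th largest singular value, and $\|v\|_G^2=v^*Gv$. We use four standard facts.

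\begin{itemize}
\item[(F1)] (Carath\'eodory) A nonnegative combination of vectors in $\R^d$ is a nonnegative combination of at most $d$ of them.
\item[(F2)] (Warren; see \cite{gj}) Any $M\ge d$ polynomials of degree at most two in $d$ real variables realize at most $(16eM/d)^d$ sign vectors in $\{-1,0,1\}^M$.
\item[(F3)] (Dudley's entropy bound; see \cite{ver}) Call a set $T$ of unit vectors \emph{$d$-small}, $d\ge1$, if its $\eta$-separated subsets have at most $(C/\eta)^{2d}$ points for $0<\eta\le2$. If a centered Gaussian process $(g_\xi)$ on such a set has $\E g_\xi^2\le\sigma^2$ and $\E(g_\xi-g_{\xi'})^2\le\sigma^2\|\xi-\xi'\|^2$, then $\E\sup_T|g_\xi|\le C\sigma\sqrt d$.
\item[(F4)] (See \cite{ds}) An $a\times b$ standard Gaussian matrix with $a\ge b$ has $\E\sigma_b\ge\sqrt a-\sqrt b$ and $\E\sigma_1\le\sqrt a+\sqrt b$. The vector of singular values is $1$-Lipschitz in the Frobenius norm. A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2\lambda^2)}$.
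\end{itemize}

Put $Z_i=(X_i,Y_i)$ and $G_w(\Omega)=\sum_iw_iZ_i^T\Omega Z_i$. With $v=(-\beta^T,1)^T$ we have $Q_w(\beta,R)=v^TG_w(R^{-1})v$. Let $\hat v$ and $\tilde v$ correspond to $\hat\beta$ and $\tilde\beta$.

\begin{lemma}\label{loss}
Let $G=G_\one(R^{-1})$ and $\Delta=G_w(R^{-1})-G$. Suppose that $-\delta G\preceq\Delta\preceq\delta G$ with $\delta\le1/2$, and that $\Delta v_0=0$. Then
\[
\ell(w,R)\le4\delta^2\|\hat v-v_0\|_G^2/\|\hat v\|_G^2 .
\]
In particular, taking $v_0=0$ gives $\ell(w,R)\le4\delta^2$.
\end{lemma}

\begin{proof}
The root is unique since $G+\Delta\succeq G/2$. The vector $u=\tilde v-\hat v$ has last coordinate zero, so the normal equations give $u^TG\hat v=0$ and $u^T(G+\Delta)\tilde v=0$. Hence
\[
\tfrac12\|u\|_G^2\le u^T(G+\Delta)u=-u^T\Delta(\hat v-v_0)\le\delta\|u\|_G\|\hat v-v_0\|_G .
\]
Finally, $\ell=\|u\|_G^2/\|\hat v\|_G^2$.
\end{proof}

\section{Upper bounds}

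Part (a) of the next lemma is the theorem of \cite{bss} with linear side conditions. It is essentially known, and our proof follows \cite{rr,pv,lwz}. Part (b) combines the walk of Lovett and Meka \cite{lm} with the removal of leading singular directions, a step used in \cite{bjm}.

\begin{lemma}\label{sparse}
Let $A_1,\dots,A_m$ be positive semidefinite $D\times D$ matrices with sum $I$, and let $0<\delta\le1/2$.

(a) Given $N$ linear equations satisfied by $w=\one$, there is a solution $w\ge0$ of size at most $C(D\delta^{-2}+N)$ with $\|\sum_i(w_i-1)A_i\|\le\delta$.

(b) If $T\subset\R^D$ is $d$-small, there is $w\ge0$ of size at most $CD\sqrt d/\delta$ with $|\sum_i(w_i-1)\xi^TA_i\xi|\le\delta$ for all $\xi\in T$.
\end{lemma}

\begin{proof}
Start from $w=\one$. Suppose that the current size $s$ exceeds the stated bound, so that in particular $s\ge32$. Index the support by $1,\dots,s$ and put $A(x)=\sum_ix_iw_iA_i$. We shall find $x\in[-1,1]^s$, with at least $s/8$ coordinates equal to $\pm1$, such that
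\[
\text{(a)}\ \ \|A(x)\|\le C\sqrt{D/s},\qquad\qquad
\text{(b)}\ \ \sup_{\xi\in T}|\xi^TA(x)\xi|\le CD\sqrt d/s .
\]
After changing the sign of $x$ if necessary, replacing $w_i$ by $w_i(1+x_i)$ reduces the size to at most $15s/16$. The errors of successive rounds are thus dominated by a geometric series. Their sum is at most $\delta$ if the constant in the size bound is large enough.

(a) By induction, $\sum_iw_iA_i\preceq2I$. The equations are preserved when $x$ lies in a subspace $\mathcal H$ of codimension at most $N\le s/10$. Put $B(x)=\diag\{A(x),-A(x)\}$ and
\[
\Psi(x)=\min_{u>\|A(x)\|}\bigl[u+s^{-1}\tr\{uI-B(x)\}^{-1}\bigr].
\]
This function is continuous, $\Psi(x)\ge\|A(x)\|$, and $\Psi(0)=2\sqrt{2D/s}$. Let $\lambda=1200\sqrt D\,s^{-3/2}$, and let $x$ maximize $\|x\|$ on the compact set
\[
\{x\in\mathcal H\cap[-1,1]^s:\ \Psi(x)\le\Psi(0)+\lambda\|x\|^2\}.
\]
Then $\|A(x)\|\le C\sqrt{D/s}$. Suppose that fewer than $s/5$ coordinates of $x$ are $\pm1$.

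Let $F=\{uI-B(x)\}^{-1}$ at the minimizing $u$. Then $\tr F^2=s$, so $\tr F\le\sqrt{2Ds}$. Put $B_i=\diag(w_iA_i,w_iA_i)$. By Markov's inequality, at least $3s/5$ indices satisfy
\[
|x_i|<1,\qquad \tr(F^2B_i)\le20,\qquad \tr(FB_i)\le20\sqrt{2D/s}.
\]
On vectors supported by these indices, consider the nonnegative quadratic form $q(y)=s^{-1}\tr\{FB(y)FB(y)F\}$. As $F$ is block diagonal, the diagonal entries of $q$ are
\[
s^{-1}\tr(F^2B_iFB_i)\le s^{-1}\tr(F^2B_i)\tr(FB_i)\le400\sqrt{2D}\,s^{-3/2}<\lambda/2 .
\]
So at least $3s/10$ eigenvalues of $q$ are below $\lambda$. Since $3s/10>s/10+2$, there is a unit vector $y\in\mathcal H$ on these indices with $q(y)<\lambda$, $y^Tx=0$ and $\tr\{F^2B(y)\}=0$. Expanding the inverse at the same $u$ gives, for small $\tau$,
\[
\Psi(x+\tau y)\le\Psi(x)+\tau^2q(y)+O(\tau^3)\le\Psi(x)+\lambda\tau^2 .
\]
As $\|x+\tau y\|^2=\|x\|^2+\tau^2$, this contradicts maximality.

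(b) We impose $\tr A(x)=0$ in every round, so that $\sum_iw_i\tr A_i=D$ throughout. We use only the $s'\ge s/2$ coordinates with $w_i\tr A_i\le2D/s$. On them, the map $x\mapsto A(x)$, with the Frobenius norm on its range, has squared Hilbert--Schmidt norm at most $4s'D^2/s^2$. At most $s'/16$ of its singular values exceed $8D/s$. Hence there is a subspace $\mathcal H\subset\R^{s'}$ of dimension at least $7s'/8$ on which
\[
\tr A(x)=0,\qquad \|A(x)\|_F\le(8D/s)\|x\| .
\]
Let $\Pi$ be the projection on $\mathcal H$ and $f(x)=\sup_T|\xi^TA(x)\xi|$. Since $\|\xi\xi^T-\xi'\xi'^T\|_F\le2\|\xi-\xi'\|$, (F3) gives $\E f(g)\le CD\sqrt d/s$ for $g\sim\mathcal N(0,2\Pi)$.

Let $W$ be a standard Brownian motion and $x(t)=\int_0^t\Pi_\tau\,dW_\tau$. Here $\Pi_\tau$ projects on the vectors of $\mathcal H$ that vanish wherever $|x_i(\tau)|=1$. The process stays in $\mathcal H\cap[-1,1]^{s'}$. If $J$ coordinates of $x(2)$ are $\pm1$, then
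\[
s'\ge\E\|x(2)\|^2\ge2(7s'/8-\E J).
\]
Thus $\E J\ge3s'/8$, and $J\ge s'/4$ with probability at least $1/6$.

Moreover, $x(2)$ is the average of $\Pi W_2$ and $\int_0^2(2\Pi_\tau-\Pi)\,dW_\tau$. Both have law $\mathcal N(0,2\Pi)$, because $(2\Pi_\tau-\Pi)^2=\Pi$. By convexity, $\E f(x(2))\le\E f(g)$. By Markov's inequality, some outcome has $J\ge s'/4$ and $f(x(2))\le10\,\E f(g)$.
\end{proof}

The next lemma uses Dudley's packing argument for classes with few sign patterns.

\begin{lemma}\label{small}
For any linear map $\Lambda:\R^{n\times(p+1)}\to\R^D$, the set of unit vectors of the form $\Lambda(uv^T)$ is $d$-small with $d=n+p+1$.
\end{lemma}

\begin{proof}
Take $N$ points of the set that are $\eta$-separated. The inner products of a standard Gaussian vector with two of them have opposite signs with probability at least $\eta/\pi$. By a union bound, some $M=d+\lceil2\pi\eta^{-1}\log N\rceil$ vectors $g_j$ give the $N$ points distinct sign vectors. Each $g_j^T\Lambda(uv^T)$ is quadratic in $(u,v)$. So by (F2), $y=N^{1/d}$ satisfies
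\[
y\le16e(2+2\pi\eta^{-1}\log y)\le C\sqrt y/\eta .
\]
Hence $y\le(C/\eta)^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{th1} and \ref{th2}]
Let $z_i=\mathrm{vec}(Z_i)$ and $V=\sum_iz_iz_i^T$. We work on the range of $V$, which has dimension $D\le n(p+1)$. Put $A_i=V^{-1/2}z_iz_i^TV^{-1/2}$ and $\Lambda=V^{1/2}\mathrm{vec}$. For $\xi=\Lambda(uv^T)$ we have $\xi^TA_i\xi=(u^TZ_iv)^2$. Therefore
\[
\Bigl|\sum_i(w_i-1)(u^TZ_iv)^2\Bigr|\le\delta\sum_i(u^TZ_iv)^2\qquad\text{for all }u,v
\]
can be achieved with size $CD\delta^{-2}$ by Lemma \ref{sparse}(a), and with size $CD\sqrt{n+p+1}/\delta$ by Lemmas \ref{sparse}(b) and \ref{small}. By (F1), it holds with zero error at size $D(D+1)/2$.

Writing $R^{-1}$ as a sum of matrices $uu^T$ gives the bound in Theorem \ref{th2}. Lemma \ref{loss} with $\delta=\sqrt\varepsilon/2$ gives the bound in Theorem \ref{th1}. Conversely, the conclusion of Theorem \ref{th2} implies the hypothesis of Lemma \ref{loss}, by homogeneity and continuity. So its optimality will follow from the lower bound in Theorem \ref{th1}.
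\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th3}]
In both structures, $R^{-1}$ is a positive multiple of $K_0+tK_1+t^2K_2$, with fixed $K_a\succeq0$ and $t=e^s$.

In the exchangeable case, take $t=\{1+(n-1)\rho\}/(1-\rho)$, $K_0=\one\one^T/n$, $K_1=I-K_0$ and $K_2=0$. The condition number is $e^{|s|}$. In the AR(1) case, take $t=(1+\rho)/(1-\rho)$. The tridiagonal form of $R^{-1}$ gives
\begin{equation}\label{ar}
y^TR^{-1}y\ \propto\ \sum_{j=2}^n(y_j+y_{j-1})^2+2t(y_1^2+y_n^2)+t^2\sum_{j=2}^n(y_j-y_{j-1})^2 .
\end{equation}
Here the condition number is at least $e^{|s|}$, by a $2\times2$ principal submatrix, and at most $e^{2|s|}$, by the range of the spectral density. So each family lies in $\{|s|\le L\}$ and contains $\{|s|\le L/2\}$.

Matching the three matrices $G_\one(K_a)$ by (F1) gives zero loss with size $Cp^2$. Next, normalize each $G_\one(K_a)$ to the identity on its range, and apply Lemma \ref{sparse}(a) to the direct sums over $a$ of the normalized $Z_i^TK_aZ_i$. This gives weights of size $C(p\delta^{-2}+N)$ that satisfy $N$ prescribed equations, and for which $-\delta G\preceq\Delta\preceq\delta G$ at every $s$. With $N=0$, the size $Cp/\varepsilon$ suffices. This settles the case $L\varepsilon\ge1$.

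Let $L\varepsilon<1$. We approximate the path of solutions by a subspace, as in reduced-basis methods \cite{mpt}. Fix $s_0$, and put $G(\zeta)=\sum_ae^{a(s_0+\zeta)}G_\one(K_a)$ and $G=G(0)$. For complex $|\zeta|\le1/5$ we have $|e^{a\zeta}-1|\le1/2$, and so
\[
|u^*\{G(\zeta)-G\}v|\le\tfrac12\|u\|_G\|v\|_G .
\]
Hence the normal equations for $G(\zeta)$ have a unique solution $v(\zeta)$ with last coordinate $1$, and it is holomorphic. For $u=v(\zeta)-v(0)$ they give $\|u\|_G^2=-u^*\{G(\zeta)-G\}v(\zeta)$. It follows that $\|v(\zeta)\|_G\le2\|v(0)\|_G$.

By Cauchy's estimates, the real Taylor coefficients $v_j$ satisfy $\|v_j\|_G\le2\cdot5^j\|v(0)\|_G$. For real $|\zeta|\le1/10$ we also have $G/2\preceq G(\zeta)\preceq3G/2$ and $\|v(0)\|_G\le\|v(\zeta)\|_G$. Therefore
\[
\Bigl\|v(\zeta)-\sum_{j<k}v_j\zeta^j\Bigr\|_{G(\zeta)}^2\le48\cdot4^{-k}\|v(\zeta)\|^2_{G(\zeta)} .
\]
Cover $[-L,L]$ by $\lceil10L\rceil$ intervals of length $1/5$. At each center, impose $G_w(K_a)v_j=G_\one(K_a)v_j$ for all $a$ and all $j<k$. These are at most $CpLk$ equations. By Lemma \ref{loss}, the loss is at most $192\,\delta^24^{-k}$ over the whole family, with size $Cp(\delta^{-2}+Lk)$. Take $\delta^2=1/(192L)$ and $k=\lceil\log_4\{1/(L\varepsilon)\}\rceil$.
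\end{proof}

\section{Worst-case lower bounds}

We specify a subject by its residual $S_i(\beta)$, which can be any affine map into $\R^n$. The unit vector of visit $u$ is $e_u$. A construction with fewer than $p$ covariates is completed by giving each unused covariate its own subject with zero response. This does not lower the loss. We only consider weights for which the root is unique.

\begin{lemma}\label{path}
Let $h>0$, $0<\eta\le1$, $t_a=e^{ah}$ and $\beta=(z,b)\in\R^k\times\R^P$, and let $\bar z$ be the mean of the entries of $z$. Suppose that, for $j=1,\dots,k$, the function $Q(\cdot,R_j)$ is a positive multiple of
\[
F_j(z,b)=\|z\|^2+\sum_{a=1}^k\frac{t_j}{t_a}(z_a-t_a^{1/4})^2+\frac kP\sum_{l=1}^P(b_l-\eta\bar z)^2 .
\]
Suppose that the subsample estimators satisfy $\tilde b=\Theta\tilde z$ at every $R_j$, for a single matrix $\Theta$ with at least half of its entries zero. Then
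\[
\frac1k\sum_{j=1}^k\ell(w,R_j)\ge\frac{\eta^2e^{-44/h}}{128k}.
\]
\end{lemma}

\begin{proof}
Let $\bar\ell$ be the left side, and put $\gamma=1+8/h\ge\sum_{d\in\mathbb Z}e^{-|d|h/4}$. The minimizer of $F_j$ has $\hat z_a=t_a^{1/4}t_j/(t_a+t_j)$, and
\[
\min F_j=\sum_at_a^{1/2}t_j/(t_a+t_j)\le\gamma t_j^{1/2}.
\]
Let $H$ and $\tilde H$ be the $k\times k$ matrices with columns $t_j^{-1/4}\hat z(R_j)$ and $t_j^{-1/4}\tilde z(R_j)$. Summing $t_j^{-1/2}\{F_j(\tilde z,\tilde b)-\min F_j\}$ over $j$ gives
\begin{equation}\label{sum}
\|\tilde H-H\|_F^2+\frac kP\Bigl\|\Bigl(\Theta-\frac\eta k\one\one^T\Bigr)\tilde H\Bigr\|_F^2\le k\gamma\bar\ell .
\end{equation}

The Cauchy matrix $\{1/(t_a+t_j)\}$ has the inverse $\{4t_at_jg_ag_j/(t_a+t_j)\}$, where $g_a=\prod_{i\ne a}(t_a+t_i)/(t_a-t_i)$. Here
\[
\log|g_a|\le2\sum_{d\ge1}\log\coth\frac{dh}2\le\frac2h\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}{2h}.
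\]
As $H_{aj}=t_a^{1/4}t_j^{3/4}/(t_a+t_j)$, we get $|(H^{-1})_{ja}|\le4e^{\pi^2/h}e^{-|a-j|h/4}$. Bounding row and column sums shows that $\sigma_k(H)\ge\sigma:=e^{-\pi^2/h}/(4\gamma)$.

If $k\gamma\bar\ell\le\sigma^2/4$, then $\sigma_k(\tilde H)\ge\sigma/2$ by (\ref{sum}). The zeros of $\Theta$ give $\|\Theta-(\eta/k)\one\one^T\|_F^2\ge P\eta^2/(2k)$, so (\ref{sum}) yields $k\gamma\bar\ell\ge\eta^2\sigma^2/8$. This inequality also holds if $k\gamma\bar\ell>\sigma^2/4$. Now use $\gamma\le e^{8/h}$ and $24+2\pi^2<44$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th3}]
It suffices to treat finite $\kappa$, and then let $\kappa\to\infty$. Put $f=e_1-e_n$ and $\tau(R)=f^TR^{-1}f/\one^TR^{-1}\one$. In the exchangeable case, which includes AR(1) with $n=2$, we have $\tau=2t/n$. For AR(1) with $n\ge3$, (\ref{ar}) gives $\tau=(1+t)^2/\{2(n-1+t)\}$. In all cases $d\log\tau/ds\ge1/2$ for $s\ge0$. So, with $h=L/(4k)$, the family contains $R_1,\dots,R_k$ with $\tau(R_j)=\tau_0t_j$, where $\tau_0=\tau(I)$.

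Let $P=\lfloor p/2\rfloor$ and $1\le k\le P$. Take the subjects
\[
P^{-1/2}(z_a-b_l)\one\ \ (a\le k,\ l\le P),\qquad
\sqrt k\,\bar z\,\one,\qquad
(\tau_0t_a)^{-1/2}(z_a-t_a^{1/4})f\ \ (a\le k).
\]
Then $Q(\cdot,R_j)=(\one^TR_j^{-1}\one)F_j$ with $\eta=1$. The weighted normal equation for $b_l$ reads $\tilde b_l=\sum_aw_{al}\tilde z_a/\sum_aw_{al}$, whatever $R$ is. By Lemma \ref{path}, weights of size at most $Pk/2$ have average loss at least $e^{-176k/L}/(128k)$.

Put $x=1/(L\varepsilon)$ and $k=\lfloor\min\{p,L\log(1+x)\}/400\rfloor$. If $k=0$, the lower bound $p$ of Section 2 suffices. Otherwise $k\le P$, and $y=k/L$ satisfies
\[
128\,ye^{176y}\le e^{304y}-1<x .
\]
This says that $e^{-176k/L}/(128k)>\varepsilon$. Hence more than $Pk/2$ subjects are needed.
\end{proof}

For unstructured matrices, we need a sign matrix that is far from all sparse matrices in the nuclear norm. The proof adapts the counting argument for sign rank \cite{afr}.

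\begin{lemma}\label{rigid}
There is $c_1\in(0,1)$ such that, for every $k\ge1$, some $M\in\{-1,1\}^{k\times k}$ satisfies $\|M-B\|_*\ge c_1k^{3/2}$ for all $B$ with at most $c_1k^2$ nonzero entries.
\end{lemma}

\begin{proof}
Put $c_1=\theta^2$ with $\theta<1/4$, and suppose that $M$ fails for some $B$. Split $M-B=M_1+M_2$, where $M_1$ collects the singular values above $\theta\sqrt k$. Then $M_1$ has rank at most $\theta k$, and $\|M_2\|_F^2\le\|M_2\|\,\|M_2\|_*\le\theta^3k^2$.

The matrices $M$ and $M_1$ have the same sign wherever $B_{uv}=0$ and $|(M_2)_{uv}|<1$. This excludes at most $2\theta^2k^2$ positions. The entries of $M_1$ are quadratic in at most $2\theta k^2$ variables. By (F2), the number of failing matrices is at most
\[
(8e/\theta)^{2\theta k^2}\{e/(2\theta^2)\}^{2\theta^2k^2}.
\]
This is less than $2^{k^2}$ for a small absolute $\theta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th1}]
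First let $n\le5$. If $p\le n$, the claimed order is a constant. If $p>n$, the claim follows from Theorem \ref{th3} with $\kappa=\infty$.

Now let $n\ge6$, $n'=\lfloor(n-2)/4\rfloor$ and $P=\max(1,\lfloor p/2\rfloor)$. Put $(g_0,k_0)=(n',P)$ if $p>n$, and $(g_0,k_0)=(P,n')$ if $p\le n$. We prove the following claim.

\emph{For all integers $1\le g\le g_0$ and $1\le k\le k_0$, there is a data set on which every $w$ of size at most $c\,npgk$ has $\ell(w,R)>c_0/(g^2k)$ for some $R\in\U_\infty$. If $p\le n$, one can take $R\in\U_2$. Here $c_0\in(0,1)$ is absolute.}

To deduce the theorem, let $\varepsilon_0=c_0$ and $x=c_0/\varepsilon$. Take $k=\min(\lfloor x\rfloor,k_0)$ and $g=\min(\lfloor\sqrt{x/k}\rfloor,g_0)$. Then $g^2k\le x$ and $gk\ge\frac12\min\{x,\sqrt{xk_0},g_0k_0\}$. This suffices, since $k_0\asymp n+p$ and $g_0k_0\asymp np$.

\medskip
\emph{Case 1: $p>n$.} Take disjoint sets $\mathcal I,\mathcal J$ of $n'$ visits among the first $n-2$, and a $g$-regular bipartite graph between them. Let $\beta=(z,b)\in\R^k\times\R^P$, $\eta=1/(2g)$ and $t_a=e^a$. For every edge $(u,v)$, $a\le k$ and $l\le P$, take the subject
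\[
(gP)^{-1/2}(z_ae_u+b_le_v).
\]
Add the subject $\eta\sqrt k\,\bar z\sum_{u\in\mathcal I}e_u$, and the subjects $(2t_a)^{-1/2}(z_a-t_a^{1/4})(e_{n-1}-e_n)$ for $a\le k$.

If $w$ has size at most $n'gPk/2$, some edge $(u,v)$ has at most half of its $Pk$ subjects selected. Let $R_j$ have correlation $\rho$ between $u$ and $v$, correlation $\rho_j$ between the last two visits, and no other correlation. Put $\lambda=1/(1-\rho^2)$ and $B=\lambda+n'-1$. Choose $\rho\in(0,1)$ with $\rho\lambda=B/2$, which is possible by continuity. Choose $\rho_j\in(0,1)$ with $1/(1-\rho_j)=Bt_j$. The edge subjects contribute
\[
B\Bigl\{\|z\|^2+\frac kP\|b\|^2-\frac{2\eta k}{P}\,\bar z\sum_lb_l\Bigr\}
\]
to $Q(\cdot,R_j)$, and the other subjects complete this to $BF_j$.

The weighted normal equation for $b_l$ has the form $\tilde b_l=\sum_a\Theta_{la}\tilde z_a$. Here $\Theta_{la}$ does not depend on $j$, and it vanishes unless subject $(u,v,a,l)$ is selected. Lemma \ref{path} with $h=1$ proves the claim.

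\medskip
\emph{Case 2: $2\le p\le n$.} Let $q=\lfloor n'/k\rfloor$, $\nu=qk\ge n'/2$ and $N=g\nu k$. Let $M$ be the $\nu\times\nu$ block diagonal matrix with $q$ copies of the matrix in Lemma \ref{rigid}. Index its rows and columns by disjoint sets of visits $\mathcal I$ and $\mathcal J$. Let $d_0,\dots,d_P$ be the unit vectors of $P+1$ further visits, which exist since $2n'+P+1\le n$. Let $\Gamma$ be a $P\times P$ zero-one matrix whose row and column sums all equal $g$.

Let $\beta=(z,b)\in\R^P\times\R^P$. Take the subject $d_0+\sum_az_ad_a$ and the subjects
\[
N^{-1/2}(M_{uv}z_ae_u+b_le_v)\qquad(\Gamma_{al}=1,\ M_{uv}\ne0).
\]
Let $w_l>0$ be the total weight of the subjects involving $b_l$. For $\Gamma_{al}=1$, let $E_{al}$ be the matrix with entries $M_{uv}(w_{aluv}/w_l-1/N)$.

Suppose that $w$ has size at most $c_1Pg\nu k/2$. Then some pair $(a,l)$ with $\Gamma_{al}=1$ has at most $c_1qk^2/2$ selected subjects. At least half of its $q$ blocks have at most $c_1k^2$ selected subjects. By Lemma \ref{rigid},
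\[
\|E_{al}\|_*\ge\frac{qc_1k^{3/2}}{2N}=\frac{c_1}{2g\sqrt k}.
\]
Fix this $l$. Let $a_*$ maximize $\|E_{al}\|_*$ over the $g$ indices with $\Gamma_{al}=1$, and let $\vartheta$ be the maximum. Choose an orthogonal $U$ with $\langle U,E_{a_*l}\rangle=\vartheta$.

Let $R$ have the block $U/3$ between $\mathcal I$ and $\mathcal J$, correlation $1/3$ between the visits of $d_0$ and $d_{a_*}$, and no other correlation. Its eigenvalues lie in $\{2/3,1,4/3\}$, so $R\in\U_2$. Put $\omega=\langle U,M\rangle/(3N)$. As $\|M\|_*\le\nu\sqrt k$, we have $|\omega|g\le1/3$. Direct calculation gives
\[
\tfrac89Q(\beta,R)=\|b-\omega\Gamma^Tz\|^2+z^T(K-\omega^2\Gamma\Gamma^T)z-\tfrac23z_{a_*}+1 ,
\]
where $K$ is diagonal, with entry $2$ at $a_*$ and $17/9$ elsewhere.

The matrix $\omega^2\Gamma\Gamma^T$ has norm at most $1/9$ on both $\ell_1$ and $\ell_2$. Let $z^\circ$ have entry $1/6$ at $a_*$ and zeros elsewhere. The normal equation $\hat z=z^\circ+\omega^2K^{-1}\Gamma\Gamma^T\hat z$ gives $\|\hat z-z^\circ\|_1\le\|\hat z\|_1/17$. Hence $\|\hat z-z^\circ\|_1\le1/96$. Since $Q(\hat\beta,R)\le9/8$, the loss $\ell=\ell(w,R)$ satisfies
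\begin{equation}\label{two}
\|\tilde b-\omega\Gamma^T\tilde z\|^2+\|\tilde z-\hat z\|^2\le\ell .
\end{equation}

The weighted normal equation for $b_l$, together with $|\langle U,E_{al}\rangle|\le\vartheta$, gives
\[
(\tilde b-\omega\Gamma^T\tilde z)_l=\frac13\sum_{a:\Gamma_{al}=1}\tilde z_a\langle U,E_{al}\rangle
\ge\frac\vartheta3\Bigl(\frac16-\frac1{96}-\sqrt{g\ell}\Bigr).
\]
So either $\sqrt{g\ell}>1/32$, or (\ref{two}) gives $\sqrt\ell\ge\vartheta/24\ge c_1/(48g\sqrt k)$. Both alternatives imply the claim.

\medskip
\emph{Case 3: $p=1$.} Use Case 2 with $P=g=1$, omit the first subject, and fix $z_1=1$, so that its terms become the response. Then $\frac89Q=(b-\omega)^2+1-\omega^2$ and $\tilde b-\omega=\vartheta/3$. Hence $\ell\ge c_1^2/(36k)$.
\end{proof}

\section{Proof of Theorem \ref{th4}}

By invariance, take $\Sigma=I$ and $\beta_0=0$. The hypotheses give $\log^3m\le cn$, so $n$ is as large as we wish. Let $\nu=\lfloor n/2\rfloor$ and let $x_i$ be the first column of $X_i$. A prime marks the first $\nu$ coordinates of a vector, and a double prime the next $\nu$. Put $s_0=\lfloor c_2n/\log m\rfloor$, where $c_2$ is a small absolute constant, chosen before $c$.

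By (F4) and union bounds, the following hold with probability at least $1-Ce^{-cn}$.
\begin{itemize}
\item[(i)] $\|X_i\|\le3\sqrt n$ and $\|Y_i\|\le3\sqrt n$ for all $i$.
\item[(ii)] For every set $\mathcal S$ of $s_0$ subjects, the $\nu\times2s_0$ matrices $(x_i',Y_i')_{i\in\mathcal S}$ and $(Y_i'',x_i'')_{i\in\mathcal S}$ have least singular value at least $\sqrt\nu/2$.
\item[(iii)] The $mn\times(p+1)$ matrix that stacks the $Z_i$ has all singular values in $[\sqrt{mn}/2,\,2\sqrt{mn}]$.
\item[(iv)] $\|\sum_iX_i^{(a)}Y_i^T\|\le9\sqrt{mn}$ for each $a\le p$, where $X_i^{(a)}$ is column $a$ of $X_i$.
\end{itemize}
For (iv), note that given the responses, the matrix is distributed as an $n\times n$ standard Gaussian matrix times $(\sum_iY_iY_i^T)^{1/2}$.

Every $R\in\U_2$ has its eigenvalues in $[1/2,2]$. So (iii) and (iv) give, uniformly over $\U_2$,
\begin{equation}\label{full}
\ell(w,R)\asymp\|\tilde\beta-\hat\beta\|^2,\qquad\|\hat\beta(R)\|\le C\sqrt{pn/m}.
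\end{equation}
A simple random sample is itself a Gaussian sample of $r\ge n$ subjects. The second bound therefore applies to it with $r$ in place of $m$, which proves the upper bound in the theorem.

For the lower bound, normalize $\sum_iw_i=1$ and put $N_w=\sum_iw_i(x_i'Y_i''^T+Y_i'x_i''^T)$. We show below that, with the required probability,
\begin{equation}\label{nuc}
\|N_w\|_*\ge c\,n^{3/2}r^{-1/2}\qquad\text{for all }w\text{ of size at most }r .
\end{equation}
Given this, choose an orthogonal $U$ with $\langle U,N_w\rangle=\|N_w\|_*$. Let $R_\pm\in\U_2$ have the block $\pm U/3$ between the two groups of $\nu$ visits, and no other correlation. The two values of $\sum_iw_ix_i^TR_\pm^{-1}Y_i$ differ by $\frac34\|N_w\|_*$. By (\ref{gee}) and (i), each has modulus at most $18n\|\tilde\beta_w(R_\pm)\|$. So $\|\tilde\beta_w(R)\|\ge c\sqrt{n/r}$ for one of the two matrices. Since $m\ge Cpr$, (\ref{full}) completes the argument.

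It remains to prove (\ref{nuc}). Order the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$. By (i), each unweighted summand of $N_w$ has nuclear norm at most $9n$. If $\sum_{s>s_0}w_{(s)}\le0.01$, then (ii), applied to the $s_0$ largest weights, gives
\[
\|N_w\|_*\ge0.99\,\nu/2-0.09\,n\ge n/20 .
\]
This implies (\ref{nuc}), because $r\ge n$.

Otherwise, put $\tau_s=c_3\sqrt{n/r}/\min(s,\sqrt{ns})$. As $r\ge n\log m$,
\[
\sum_{s_0<s\le r}\tau_s\le c_3\bigl\{\sqrt{n/r}\,\log(n/s_0)+2\bigr\}\le0.01
\]
for a small absolute $c_3$. Hence $w_{(s)}\ge\tau_s$ for some $s_0<s\le r$. Round the weights up to multiples of $r^{-2}$. This keeps the last property, and changes $N_w$ by at most $9n/r$ in nuclear norm, which is negligible in (\ref{nuc}). There are at most $e^{4r\log m}$ rounded vectors.

Fix one of them, with its index $s$ and the set $\mathcal S$ of its $s$ largest weights. Let $A$ be the $\nu\times s$ matrix $(x_i')_{i\in\mathcal S}$, and put $j=\lfloor\min(s,\nu)/8\rfloor$ and $a=\max(s,\nu)$. Applying (F4) to an $a\times2j$ submatrix of $A$ or $A^T$ gives $\E\sigma_{2j}(A)\ge\sqrt a/2$. The average of $\sigma_{j+1},\dots,\sigma_{2j}$ is $j^{-1/2}$-Lipschitz. Therefore $\sigma_j(A)\ge\sqrt a/4$, except with probability $e^{-ja/32}$.

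On that event, condition on all variables except $(Y_i'')_{i\in\mathcal S}$. The $j$th singular value of $A\,\diag(w_{\mathcal S})$ is at least $\lambda=\tau_s\sqrt a/4$. So there is a $j\times\nu$ contraction $\Pi$ such that $\lambda^{-1}\Pi A\,\diag(w_{\mathcal S})$ has orthonormal rows. Then $\Pi N_w=\lambda(G+B)$, where $G$ is a $j\times\nu$ standard Gaussian matrix and $B$ is fixed.

By symmetry and convexity, $\E\|G+B\|_*\ge\E\|G\|_*\ge j\sqrt\nu/2$. The nuclear norm is $\sqrt j$-Lipschitz here. Hence, except with probability $e^{-j\nu/32}$,
\[
\|N_w\|_*\ge\lambda j\sqrt\nu/4\ge c\,\tau_s\,n\min(s,\sqrt{ns})=c\,c_3\,n^{3/2}r^{-1/2}.
\]
As $j\ge s_0/16$, the two exceptional probabilities sum to at most $2\exp(-c_4n^2/\log m)$, where $c_4>0$ depends only on $c_2$. Since $r\le cn^2/\log^2m$, a union bound over the rounded vectors proves (\ref{nuc}) when $c$ is small enough. \qed

\end{document}
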